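# CONVEX CONSTRAINTS AND THE MINIMUM-PHASE PROPERTY OF LINEAR PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which constraints, in several natural families, keep the optimal linear predictor minimum phase for every nondegenerate stationary process. Among the constraints $\sum_n\varphi(w_n)\le\eta$ with $\varphi$ finite, even, and convex, only the quadratic ones do so at all orders and all levels $\eta$. For $\ell^p$ balls, the filter length at which the guarantee is lost equals $1/\min\{|p-2|,1\}$ up to absolute constants. For every $p\ne2$, which includes the lasso and the hypercube, long predictors can be unstable even for Gaussian processes whose spectrum is arbitrarily close to flat. By contrast, constraints that are monotone in the tail energies of the filter always preserve minimum phase.

## INTRODUCTION

The error filter of the unconstrained linear predictor of a nondegenerate stationary process is minimum phase [7, 10]. Its inverse, the synthesis filter, is therefore stable. This is what allows a predictor to serve as an autoregressive model or as the decoder in a predictive coder.

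Predictors are often computed under constraints. Krieger and Masry [6] studied adaptive filters confined to a hypersphere or a hypercube. Combettes and Bondon [3] allowed an arbitrary convex set and identified the limit of their algorithms as the constrained mean-square optimum. The $\ell^1$ ball and nested group norms are used to select lags [8, 9]. Whether the optimum is still minimum phase is not addressed in [3]. The hypersphere is harmless, since its multiplier acts as added white noise, and general quadratic criteria can be analyzed through a numerical range [4]. Stability is known to fail for predictors restricted to a subset of lags [1] and for predictors that minimize the $\ell^1$ norm of the *error* [5]. The closest result in analysis is that of Cheng, Ross, and Seco [2]: for $1<p<\infty$, $p\neq2$, a polynomial $P$ of given degree that minimizes the $\ell^p$ coefficient norm of $1-fP$ can vanish in the unit disk. There, the criterion itself is changed and $f$ is free. We know of no classification of the constraints that are compatible with stability under the mean-square criterion.

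In this paper, we first give sufficient conditions for a convex set to preserve minimum phase. We then prove that the hypersphere is the only separable constraint with this property, and we find the critical order for $\ell^p$ balls. The main difficulty is to exhibit a stationary process for which an unstable filter is optimal, since the correlation matrix and the cross-correlation vector cannot be chosen independently. Finally, we show that the phenomenon is not caused by ill-conditioning.

## NOTATIONS AND ASSUMPTIONS

Let $(X_k)_{k\in\mathbb Z}$ be a real stationary process with correlations $r_n=\mathsf EX_0X_n$ and spectral measure $\sigma$ on the unit circle $\mathbb T$. We estimate $Y_k=X_{k+1}$ from $\underline X_k=[X_k,\dots,X_{k-N+1}]^t$. The matrix $[r_{i-j}]_{0\le i,j\le N}$ is assumed to be positive definite. Every such matrix is realized by a Gaussian autoregressive process of order at most $N$ [7], so all our counterexamples can be taken Gaussian.

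We write $R=[r_{i-j}]_{1\le i,j\le N}$, $\underline r=[r_1,\dots,r_N]^t$, and

$$\Theta(\underline w)=\tfrac12\underline w^tR\underline w-\underline w^t\underline r,\qquad A_{\underline w}(z)=1-\sum_{n=1}^Nw_nz^n. \tag{1}$$

Thus $2\Theta(\underline w)+r_0=\int|A_{\underline w}|^2d\sigma$. For a nonempty closed convex set $S\subset\mathbb R^N$, the minimizer of $\Theta$ over $S$ is denoted by $\underline w^*$.

**Definition 1.** The set $S$ *preserves minimum phase* if, for every process as above, $A_{\underline w^*}$ has no zero in the closed unit disk. It is *explosive* if $A_{\underline w^*}(1)<0$ for some process.

In the second case $A_{\underline w^*}$ has a zero in $]0,1[$, and the impulse response of the synthesis filter grows exponentially.

The $\ell^p$ norm is $\|\cdot\|_p$, the euclidean norm is $\|\cdot\|$, and $\tau_p=\min\{|p-2|,1\}$ for $p\in[1,+\infty]$. All balls are centered at the origin and have positive radius. For a real polynomial $D=\sum d_nz^n$, we set $\langle\underline\psi,D\rangle=\sum_{n=1}^N\psi_nd_n$. We shall use the fact that a minimizer $\underline w$ of $\Theta+\Omega$ also minimizes $\Theta$ over $\{\Omega\le\Omega(\underline w)\}$.

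## CONSTRAINTS THAT PRESERVE MINIMUM PHASE

Define the tail energies $T_j(\underline w)=\sum_{n=j}^Nw_n^2$. The following lemma is an infinitesimal form of the classical root-moving argument [10] and of Robinson's energy-delay theorem [13].

**Lemma 1.** Suppose that $A_{\underline w}(\zeta)=0$ with $|\zeta|\le1$, and let $h_n=-\sum_{k=0}^{N-n}\mathrm{Re}(\zeta^k)\,w_{n+k}$. Then $\underline h^t\nabla\Theta(\underline w)<0$ and

$$(\forall j\in\{1,\dots,N\})\quad\sum_{n\ge j}w_nh_n\le-\tfrac12T_j(\underline w). \tag{2}$$

*Proof.* Write $A=A_{\underline w}$. The polynomial $D(z)=-zA(z)/(z-\zeta)$ has $d_0=0$ and $\mathrm{Re}\,d_n=-h_n$. The $n$th entry of $\nabla\Theta(\underline w)$ is $-\int A\bar z^nd\sigma$. Since $\mathrm{Re}\,(1-u)^{-1}\ge1/2$ for $|u|\le1$, $u\ne1$, we obtain

$$\underline h^t\nabla\Theta(\underline w)=\mathrm{Re}\int A\bar D\,d\sigma\le-\tfrac12\int|A|^2d\sigma<0.$$

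For any $|\zeta|<1$, the left-hand side of (2) is the mean over $\mathbb T$ of $-|\sum_{n\ge j}w_nz^n|^2\,\mathrm{Re}\,(1-\zeta\bar z)^{-1}$. This proves (2) without using $A(\zeta)=0$, and the case $|\zeta|=1$ follows by continuity. □

**Proposition 1.** A nonempty closed convex set $S$ preserves minimum phase in each of the following cases:

(i) $\underline v\in S$ whenever $\underline w\in S$ and $T_j(\underline v)\le T_j(\underline w)$ for all $j$;

(ii) $S=\{\sum_n\gamma_n|w_n|\le\eta\}$, where $\gamma_1\ge0$ and $\gamma_n\ge\gamma_1+\dots+\gamma_{n-1}$;

(iii) $S$ is an $\ell^p$ ball and $|p-2|\le1/(3N)$.

*Proof.* Let $\underline w\in S$ and $\underline h$ be as in Lemma 1. It suffices to show that $\underline w+t\underline h\in S$ for small $t>0$, since $\underline w$ is then not optimal.

(i) By (2), each nonzero tail energy decreases. If $T_j(\underline w)=0$, then $h_n=0$ for $n\ge j$.

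(ii) We have $|w_n+th_n|\le(1-t)|w_n|+t\sum_{k>n}|w_k|$. Multiply by $\gamma_n$ and sum.

(iii) Since $A_{\underline w}$ has a zero, $\underline w\ne0$. Put $\nu=\|\underline w\|/\sqrt N$ and $\psi_n=\nu\,\mathrm{sgn}(w_n)|w_n/\nu|^{p-1}$. Then $\underline\psi$ is a positive multiple of the gradient of $\|\cdot\|_p^p$ at $\underline w$. For $|p-2|\le1/2$ and $x>0$, the mean value theorem gives

$$|x^{p-1}-x|\le|p-2|\,|\log x|\max\{x^{1/2},x^{3/2}\}\le\tfrac2e|p-2|(1+x^2).$$

Consequently,

$$\|\underline\psi-\underline w\|_1\le\tfrac4e|p-2|\sqrt N\,\|\underline w\|. \tag{3}$$

Moreover, $\|\underline h\|_\infty\le\sqrt N\|\underline w\|$. By (2) with $j=1$,

$$\underline\psi^t\underline h\le\left(-\tfrac12+\tfrac4e|p-2|N\right)\|\underline w\|^2<0.\qquad\square$$

Case (i) contains the hypersphere and the nested group constraint $\sum_j\gamma_jT_j(\underline w)^{1/2}\le\eta$, $\gamma_j\ge0$, of the type used in [9]. Convex order selection is thus compatible with stability. Case (ii) shows that a lasso is too, if its weights double with each lag. We now turn to constraints that treat all lags alike.

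## SEPARABLE CONSTRAINTS

Let $\varphi:\mathbb R\to\mathbb R$ be even and convex with $\varphi(0)=0$, let $g$ be its right derivative, and define

$$S_{N,\eta}(\varphi)=\Big\{\underline w\in\mathbb R^N\ \Big|\ \sum_{n=1}^N\varphi(w_n)\le\eta\Big\}. \tag{4}$$

Our first step is a test for instability that applies to any convex penalty. Strong spectral lines hold all the zeros but one on $\mathbb T$, and the penalty pushes one of them inside. Adding point masses to a measure in order to control its orthogonal polynomials is a classical device, used notably in [11].

**Lemma 2.** Let $U$ be a real polynomial of degree $N-1$ with $U(0)=1$ and $U(1)=0$, whose zeros are simple and lie on $\mathbb T$. Let $|b|<1$ and

$$A(z)=(1+bz)U(z)=\sum_{n=0}^Na_nz^n,\qquad D(z)=\frac{zA(z)}{1-z}.$$

Let $\Omega:\mathbb R^N\to\mathbb R$ be convex, and differentiable at $\underline a=(a_1,\dots,a_N)$ with gradient $\underline\psi$. If

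$$\langle\underline\psi,D\rangle>|\langle\underline\psi,zU\rangle|, \tag{5}$$

then there is a process for which the minimizer of $\Theta(\underline w)+\Omega(-\underline w)$ satisfies $A_{\underline w}(1)<0$. This minimizer can be taken arbitrarily close to $-\underline a$.

*Proof.* Put $\gamma=\langle\underline\psi,zU\rangle$. We first construct a symmetric measure $\sigma_0$, bounded below by a positive multiple of Lebesgue measure, such that

$$\int(b+\cos\theta)|U|^2d\sigma_0=-\gamma,\qquad E:=\int|A|^2d\sigma_0<2\langle\underline\psi,D\rangle. \tag{6}$$

Start with $\varepsilon$ times Lebesgue measure. The first equation then fails by at most $|\gamma|+O(\varepsilon)$. Correct it with two equal masses at points $e^{\pm i\theta}$ where $U\neq0$, taking $\theta$ near $0$ or near $\pi$ according to the sign required. The ratio $|1+be^{i\theta}|^2/|b+\cos\theta|$ tends to $1+b$ at $0$ and to $1-b$ at $\pi$, so it can be made less than $2$. Hence $E\le2|\gamma|+O(\varepsilon)$, and (5) yields (6) for small $\varepsilon$.

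Consider real polynomials $B$ of degree at most $N$ with $B(0)=1$, and the strongly convex function

$$J(B)=\tfrac12\int|B|^2d\sigma_0+\Omega(b_1,\dots,b_N),$$

where the $b_n$ are the coefficients of $B$. Those $B$ that vanish at all zeros of $U$ form the line $A+\mathbb R\,zU$. By the first equation in (6), $A$ minimizes $J$ on this line.

Let $\sigma_t=\sigma_0+t\sum_{U(\zeta)=0}\delta_\zeta$, and let $A_t$ be the minimizer obtained when $\sigma_0$ is replaced by $\sigma_t$. We have

$$J(A_t)+\frac t2\sum_{U(\zeta)=0}|A_t(\zeta)|^2\le J(A).$$

Thus $(A_t)$ is bounded, and its cluster points as $t\to+\infty$ minimize $J$ on the line. Therefore $A_t\to A$.

The polynomial $D$ has degree at most $N$. It vanishes at $0$ and at all zeros of $U$ other than $1$. Optimality of $A_t$ gives, for a subgradient $\underline\psi_t$ of $\Omega$ at the coefficients of $A_t$,

$$\int A_t\bar D\,d\sigma_0+tA_t(1)D(1)+\langle\underline\psi_t,D\rangle=0.$$

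Since $\Omega$ is differentiable at $\underline a$, we have $\underline\psi_t\to\underline\psi$. Since $\mathrm{Re}\,[z/(1-z)]=-1/2$ on $\mathbb T$, the integral tends to $-E/2$. Hence

$$tA_t(1)D(1)\to E/2-\langle\underline\psi,D\rangle<0.$$

Finally, $D(1)>0$, because $A(z)/(1-z)$ equals $1$ at $0$ and has no zero in $[0,1]$. So $A_t(1)<0$ for large $t$. □

To satisfy (5), we exploit the fact that two short filters can share a magnitude response and yet have different coefficients. For $b,c\in\,]-1,1[$, let

$$\underline y=(1,\ b+c,\ bc),\qquad\underline y'=(c,\ 1+bc,\ b) \tag{7}$$

be the coefficients of $(1+bz)(1+cz)$ and of $(1+bz)(c+z)$. Both have sum $\kappa=(1+b)(1+c)>0$. For $s>0$, set

$$H(s,b,c)=\sum_{i=1}^3g(sy_i)-\sum_{i=1}^3g(sy_i'). \tag{8}$$

**Lemma 3.** Let $j\in\mathbb N$ satisfy $s\le2^j$, and let $\Gamma$ bound $|g(x)|$ for $|x|\le2^j\max\{\|\underline y\|_\infty,\|\underline y'\|_\infty\}$. Assume one of the following:

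(a) $\varphi$ is differentiable and $l\in\{0,\dots,5\}$;

(b) $l=0$, and the numbers $sy_i$, $sy_i'$, $y_i'$ $(1\le i\le3)$, $y_2$, and $y_3$ are nonzero points of differentiability of $\varphi$.

There is a constant $K$, depending only on $j$, with the following property. If $m>j$ and $\kappa s\,H(s,b,c)\,m>K\Gamma$, then $S_{N,\eta}(\varphi)$ is explosive for $N=6(m+j)+5+l$ and some $\eta>0$.

*Proof.* Let $M=m+j+1$ and

$$P(z)=(1+z)^j\big(1+2^{-j}s(z+\dots+z^m)\big)=\sum_{k=0}^{M-1}p_kz^k.$$

Then $p_0=1$, $0<p_k\le2^j$, and $p_k=s$ for $j<k\le m$. The second factor has positive nonincreasing coefficients. By the Eneström–Kakeya theorem, $P$ therefore has no zero in the open unit disk. For $\rho\in\,]0,1[$, define

$$Q(z)=(1+cz)P(\rho z^3),\qquad Q^*(z)=z^{3M-2}Q(1/z),\qquad U=Q-z^{3M+l}Q^*.$$

This is the line spectrum construction [14]. Since $Q$ has no zero in the closed disk, $z^{3M+l}Q^*/Q$ is a Blaschke product of degree $N-1$. It takes the value $1$ at exactly $N-1$ distinct points of $\mathbb T$, including $z=1$. Thus $U$ is as in Lemma 2.

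The coefficients of $A=(1+bz)U$ are, in order:

- the triples $p_k\rho^k\underline y$, for $k=0,\dots,M-1$;
- $l$ zeros;
- the triples $-p_k\rho^k\underline y'$, for $k=M-1,\dots,0$.

For all but countably many $\rho$, the function $\Omega(\underline a)=\sum_{n\ge1}\varphi(a_n)$ is differentiable at these coefficients, with $\psi_n=g(a_n)$. Let $\rho\uparrow1$ through such values.

In what follows, implied constants depend only on $j$. The coefficients of $D$ are $d_n=a_0+\dots+a_{n-1}$. In the limit, $d_n=\kappa sk+O(1)$ on both triples of index $k$. For $j<k\le m$, the sum of $\psi_n$ over these two triples tends to $H(s,b,c)$, since $g$ is continuous and odd at points of differentiability. The remaining $2j+1$ values of $k$ contribute $O(\Gamma m)$ to $\langle\underline\psi,D\rangle$, and the $l$ zeros contribute nothing. The coefficients of $U$ are $O(1)$, so $\langle\underline\psi,zU\rangle=O(\Gamma m)$. Altogether,

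$$\liminf_{\rho\uparrow1}\big(\langle\underline\psi,D\rangle-|\langle\underline\psi,zU\rangle|\big)\ge\tfrac12\kappa s\,H(s,b,c)\,m^2-O(\Gamma m).$$

For $K$ large enough, (5) therefore holds for some $\rho$. Apply Lemma 2, and let $\eta$ be the value of $\Omega$ at the resulting minimizer. As $\underline\psi\ne0$, we have $\Omega(\underline a)>0$, so $\eta$ can be taken positive. □

**Proposition 2.** Let $\varphi:\mathbb R\to\mathbb R$ be even and convex with $\varphi(0)=0$. The following are equivalent:

(i) $\varphi(x)=\gamma x^2$ for some $\gamma\ge0$;

(ii) $S_{N,\eta}(\varphi)$ preserves minimum phase for all $N$ and all $\eta>0$;

(iii) no set $S_{N,\eta}(\varphi)$ with $\eta>0$ is explosive.

*Proof.* Proposition 1(i) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii). Since $\varphi$ is differentiable off a countable set, hypothesis (b) of Lemma 3 holds for almost every $(s,b,c)$. Hence $H\le0$ almost everywhere. Define

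$$(\forall x,x'>0)\quad\Delta(x,x')=g(x)+g(x')-g(x+x').$$

For almost all $s>0$ and $b,c\in\,]0,1[$,

$$2\Delta(s,sbc)=H(s,b,c)+H(s,-b,-c)\le0.$$

As $\Delta$ is symmetric, $\Delta\le0$ on a dense subset of $]0,+\infty[^2$. Next, for almost all $s>0$ and $0<c<b<1$,

$$H(s,b,-c)=g(s)+g(s(b-c))-g(sbc)+g(sc)-g(s(1-bc))-g(sb)\le0.$$

For almost every $(s,c)$, we may let $b\downarrow c$ through values where this holds. We obtain

$$\Delta\big(sc^2,s(1-c^2)\big)\ge g(0^+)\ge0.$$

So $\Delta\ge0$ on a dense set as well. By right continuity of $g$, both inequalities hold everywhere. Thus $g$ is additive and monotone on $]0,+\infty[$, and hence linear. □

Proposition 2 rules out the lasso, the elastic net, and the Huber penalty, although the last is exactly quadratic near the origin. The same construction shows that Proposition 1(iii) is sharp up to a constant.

**Proposition 3.** There is an absolute constant $C$ such that, for all $p\in[1,+\infty]$ and $N\geq1$:

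(i) if $N\tau_p\le1/3$, every $\ell^p$ ball in $\mathbb R^N$ preserves minimum phase;

(ii) if $N\tau_p\ge C$, some $\ell^p$ ball in $\mathbb R^N$ is explosive.

*Proof.* Part (i) is Proposition 1(iii). For (ii), the cases $p=1$ and $p=+\infty$ follow from Proposition 4(i) below. Otherwise, take $\varphi(x)=|x|^p/p$, $s=1$, and $j=0$.

If $p>2$, choose $b=1/2$ and $c=-1/2$. Then $\Gamma=1$, $\kappa=3/4$, and

$$H=1-(1/4)^{p-1}-(3/4)^{p-1}.$$

This function of $p$ is concave and increasing, with values $0$ at $p=2$ and $3/8$ at $p=3$.

If $1<p<2$, choose $b=c=-1/2$. Then we can take $\Gamma=5/4$, while $\kappa=1/4$ and

$$H=(1/4)^{p-1}+2(1/2)^{p-1}-(5/4)^{p-1}.$$

This function vanishes at $p=2$ and has derivative at most $-\log2$ on $[1,2]$.

In both cases $H\ge3\tau_p/8$. Write $N=6m+5+l$ with $0\le l\le5$, and apply Lemma 3 under hypothesis (a). □

## THE CASE OF NEARLY WHITE PROCESSES

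The processes of Lemma 2 contain strong spectral lines, so one might expect a bound on the eigenvalue spread to restore stability. It does not. We normalize spectral densities so that unit white noise has density $1$.

**Proposition 4.** There is an absolute constant $C$ such that, for all $p\in[1,+\infty]$, $\delta\in\,]0,1[$, and $N\ge1$:

(i) if $\delta\tau_p\sqrt N\ge C$, there are an $\ell^p$ ball and a Gaussian moving average process, with spectral density satisfying $|f-1|\le\delta$, for which $A_{\underline w^*}(1)<0$;

(ii) if $\delta\tau_p\sqrt N\le1/8$ and $\delta(1+\log N)\le1/4$, then $A_{\underline w^*}$ has no zero in the closed unit disk, for every $\ell^p$ ball and every process with a spectral density satisfying $|f-1|\le\delta$.

The idea behind (i) is that nonlinear shrinkage destroys cancellation among the correlations. That nonlinear maps of Fourier coefficients need not preserve boundedness is classical, as are the polynomials of Rudin–Shapiro type that we use; see [12].

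*Proof.* (i) At the price of enlarging $C$, we may assume that $\delta\le\delta_0$, where $\delta_0\le1/2$ is an absolute constant fixed below. The constants $c_i$ and $C_i$ are positive and absolute.

*The process.* Let $L=3^{m+1}$ satisfy $L\le N<3L$, and let $\omega=e^{2\pi i/3}$. Define $P_{0,j}=1$ and

$$(\forall j\in\{0,1,2\})\quad P_{k+1,j}(z)=\sum_{q=0}^2\omega^{qj}z^{q3^k}P_{k,q}(z).$$

By induction, $P_{k,j}$ has $3^k$ coefficients, all cube roots of unity, and $\sum_j|P_{k,j}|^2=3^{k+1}$ on $\mathbb T$. Hence $|P_{m,0}|\le\sqrt L$ on $\mathbb T$.

Let $e_n$ be twice the real part of the coefficient of $z^n$ in

$$z(1+\omega z+\omega^2z^2)P_{m,0}(z^3)=z(1-z)(1-\omega^2z)P_{m,0}(z^3).$$

The vector $\underline e\in\mathbb R^N$ consists of $L/3$ permutations of $(2,-1,-1)$, followed by zeros. Moreover, $|\sum_ne_nz^n|\le4\sqrt L\,|1-z|$ on $\mathbb T$.

Put $\varepsilon=\delta/(16\sqrt L)$ and $f=1+2\xi\varepsilon\,\mathrm{Re}\sum_ne_nz^n$, where the sign $\xi=\pm1$ will be chosen later. Then $|f-1|\le\delta|1-z|/2\le\delta$. Being a positive even trigonometric polynomial, $f$ is the spectral density of a real Gaussian moving average. With $\underline1=[1,\dots,1]^t$,

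$$\underline r=\xi\varepsilon\underline e,\qquad\|R-I\|\le\delta,\qquad\|(R-I)\underline1\|\le\delta. \tag{9}$$

The last bound holds because the entries of $(R-I)\underline1$ are Fourier coefficients of $(f-1)(z+\dots+z^N)$, whose modulus is at most $\delta$.

*The predictor.* Let $\varphi(x)=|x|^p/p$ if $p<+\infty$, and let $\varphi$ be the convex indicator of $[-1,1]$ otherwise. Let $\Pi=(\mathrm{Id}+\partial\varphi)^{-1}$, which is odd, nondecreasing, and nonexpansive. Let $\varepsilon\underline v$ minimize $\Theta(\underline w)+\varepsilon^2\sum_n\varphi(w_n/\varepsilon)$. The optimality condition reads

$$v_n=\Pi(x_n),\qquad\underline x=\xi\underline e-(R-I)\underline v.$$

Since $\|\underline e\|^2=2L$ and $\|\underline v\|\le\|\underline x\|$, we have $\|\underline v\|\le3\sqrt L$. By (9) and $\underline1^t\underline e=0$,

$$\|\underline x-\xi\underline e\|\le3\delta\sqrt L,\qquad|\underline1^t\underline x|\le3\delta\sqrt L. \tag{10}$$

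*The nonlinearity.* Put $\chi(x)=\Pi(x)-x/2$. We have $\Pi(2)=1$ for every $p$. For $1<p<+\infty$, the number $\Pi(1)$ is the root of $u+u^{p-1}=1$. It increases with $p$, from $0$ at $p=1$ to $1$ at $p=+\infty$. At $p=2$ it equals $1/2$ and has derivative $(\log2)/4$. Therefore

$$|\chi(2)+2\chi(-1)|=|1-2\Pi(1)|\ge c_1\tau_p. \tag{11}$$

We also claim that

$$(\forall x\in\mathbb R)(\forall x'\in[-2,2])\quad|\chi(x)-\chi(x')|\le C_1\tau_p\big(|x-x'|^{1/4}+|x-x'|^2\big). \tag{12}$$

For $|p-2|\ge1/2$, this holds because $\chi$ is $1/2$-Lipschitz. Otherwise, $2\chi(x)=u-\mathrm{sgn}(u)|u|^{p-1}$ with $u=\Pi(x)$. The derivative of this expression with respect to $u\neq0$ has modulus at most

$$|p-2|\big(1+|\log|u||\big)\max\{|u|^{1/2},|u|^{-1/2}\}\le C_2|p-2|\big(|u|^{-3/4}+|u|\big).$$

Integrating from $\Pi(x')\in[-2,2]$ to $\Pi(x)$, an interval of length at most $|x-x'|$, proves (12).

*Conclusion.* By (11), we can choose $\xi$ so that $\sum_n\chi(\xi e_n)\ge c_1\tau_pL/3$. By (10), (12), and Hölder's inequality,

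$$\sum_n|\chi(x_n)-\chi(\xi e_n)|\le C_1\tau_p\big(N^{7/8}(3\delta\sqrt L)^{1/4}+9\delta^2L\big)\le C_3\tau_p\delta^{1/4}L.$$

Fix $\delta_0$ so that $C_3\delta_0^{1/4}\le c_1/6$. Then

$$\varepsilon\,\underline1^t\underline v=\varepsilon\Big(\tfrac12\underline1^t\underline x+\sum_n\chi(x_n)\Big)\ge\frac{c_1}{96}\,\delta\tau_p\sqrt L-1.$$

This exceeds $1$ when $C$ is large, so $A_{\varepsilon\underline v}(1)<0$. The vector $\varepsilon\underline v$ is the optimum over the $\ell^p$ ball of radius $\|\varepsilon\underline v\|_p$.

(ii) Write $\underline w=\underline w^*$, which we may assume nonzero, and let $\beta=\max_{\mathbb T}|A_{\underline w}-1|$. It suffices to show that $\beta<1$. Since $0\in S$, optimality gives $\underline w^tR\underline w\le\underline w^t\underline r$. As $\|\underline r\|\le\delta$, it follows that $\|\underline w\|\le2\delta$.

If $|p-2|\ge1/2$, then $\beta\le\|\underline w\|_1\le2\delta\sqrt N\le1/2$. Otherwise, with $\underline\psi$ as in (3), there is a multiplier $\lambda\ge0$ such that

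$$(1+\lambda)\underline w=\big(\underline r-(R-I)\underline w\big)-\lambda(\underline\psi-\underline w).$$

The first vector on the right lists the Fourier coefficients of indices $1,\dots,N$ of $(f-1)A_{\underline w}$. The mean of $|z+\dots+z^N|$ over $\mathbb T$ is at most $1+\log N$. Together with (3), this gives

$$\beta\le\delta(1+\log N)(1+\beta)+3\delta\tau_p\sqrt N\le\frac{1+\beta}4+\frac38,$$

and hence $\beta\le5/6$. □

These results carry over to the adaptive setting. According to [3, Proposition 5], the projected LMS algorithm converges almost surely to $\underline w^*$ if $S$ is compact and convex, the data have finite fourth moments and summable maximal correlation coefficients, and the step-sizes satisfy $\sum\mu_k=+\infty$ and $\sum\mu_k^2<+\infty$. The processes of Proposition 4(i) are Gaussian and finitely dependent, so they meet these conditions. The two constraint sets of [6] therefore behave differently as predictors. On a hypersphere the limit is always minimum phase, whereas on a hypercube it can have an unstable inverse, even when the eigenvalue spread is arbitrarily close to one.

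We have not optimized the constants, and we do not know the smallest orders at which the lasso and the hypercube fail. It also remains open whether Proposition 2 extends to all norms that are invariant under permutations and sign changes.
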